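\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor,float,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\bar\gamma}
\newcommand{\Beff}{B_{\mathrm{eff}}}
\newcommand{\question}[1]{\begin{center}\setlength\fboxsep{4pt}\colorbox{gray!20}{\parbox{\dimexpr\linewidth-2\fboxsep\relax}{\textit{#1}}}\end{center}}
\newcommand{\note}[1]{\hfill{\color{blue}\footnotesize$\triangleright$ #1}}
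\allowdisplaybreaks

\title{DISA: Optimal Module-wise Training with\\ Descent-based Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle

\begin{abstract}
Module-wise training saves memory by optimizing a few of a model's $B$ modules at a time. MISA (Liu et al., 2025) selects them by importance sampling and has an $\cO(1/\sqrt K)$ guarantee after $K$ updates. That guarantee requires stochastic gradients bounded by some $G$ and carries a factor $Be^{\eta G^2}$, where $\eta$ measures the strength of the sampler. It is therefore best when importance sampling is switched off. We propose \underline{\textbf{D}}escent-based \underline{\textbf{I}}mportance \underline{\textbf{SA}}mpling (\textbf{DISA}), which learns how much loss each module removes and sets probabilities and learning rates accordingly. Under smoothness and bounded variance alone, DISA replaces $Be^{\eta G^2}$ by an effective number of modules $\Beff=(\sum_b\pi_b^{1/3})^{3/2}\in[1,B]$, where $\pi_b$ is the share of the decrease credited to module $b$. It is given neither these shares nor the optimality gap. We prove that the leading term is optimal for every profile of shares, even among methods that know the profile, and that every non-adaptive schedule can be worse by a factor $\sqrt B$. The results extend to several active modules under an arbitrary memory constraint.
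\end{abstract}

\section{Introduction}

Training a large language model requires memory for gradients and optimizer states in addition to the weights. Block coordinate methods such as BAdam \cite{badam} and LISA \cite{lisa} reduce this cost by running Adam on a small part of the model while the rest is frozen. MISA \cite{misa} takes the parts to be individual weight matrices, called modules. In each of $N$ rounds it draws modules from a softmax of their past squared gradient norms, performs $T$ Adam steps, and discards the optimizer states.

The main theorem of \cite{misa} bounds the average squared gradient norm by $\cO(1/\sqrt{NT}+1/N)$. Let $L$ be the smoothness constant, $\sigma^2$ the variance per module, $\Delta$ the initial gap, and $\varepsilon$ the Adam damping. With the constants from its proof, the leading term is of order
\begin{equation}\label{eq:misa}
B\,e^{\eta G^2}\sqrt{1+G^2/\varepsilon}\;\cdot\;\sigma\sqrt{\frac{L\Delta}{NT}},
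\end{equation}
where $\eta$ is the inverse temperature of the softmax and $G$ bounds the stochastic gradients.

\textbf{Motivating questions.} The bound \eqref{eq:misa} leaves three matters open.

\question{Q1. Can importance sampling of modules provably accelerate stochastic non-convex training?}

The expression \eqref{eq:misa} is smallest at $\eta=0$, which is uniform sampling. It does not improve when a few modules do most of the work, although this is the situation for which importance sampling is intended.

\question{Q2. What can be guaranteed with unbounded gradients, full state resets, and several active modules?}

The proof in \cite{misa} treats one module per round and an AMSGrad-type variant that passes a second-moment value between rounds. The practical algorithm resets both moments and fills a parameter budget with many modules.

\question{Q3. What is the best rate that any module-wise method can attain?}

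The exponent in $1/\sqrt{NT}$ cannot be improved under bounded variance \cite{arjevani}. The whole cost of freezing modules, and the whole benefit of choosing them well, lie in the coefficient.

\textbf{Main contributions.} We answer these questions with a new method, DISA. It retains the inner recursion of MISA and changes the sampler and the choice of hyperparameters.
\begin{itemize}
\item[\textbf{C1.}] \textbf{A rate governed by the effective number of modules.} DISA replaces the first three factors of \eqref{eq:misa} by $\Beff\le B$, with no logarithmic loss (Theorem~\ref{thm:main} and Corollary~\ref{cor:eff}). On arbitrarily coupled objectives, its leading term also competes with the bound for training only the best subset of modules (Corollary~\ref{cor:apriori}). This answers \textbf{Question 1}.
\item[\textbf{C2.}] \textbf{Weaker assumptions and general memory constraints.} We use only bounded variance and smoothness on the active modules. Both Adam moments are reset in every round, the family of permitted active sets is general, and the numerical constants are independent of $T$, the dimension, and $\beta_1$. We impose a lower bound on $\varepsilon/(1-\beta_2)$ and show that some restriction of this kind is needed. This answers \textbf{Question 2}.
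\item[\textbf{C3.}] \textbf{Matching lower bounds.} For every memory constraint and every distribution of the gap over the modules, no randomized method has a better leading term, up to a constant (Theorem~\ref{thm:lower}). Non-adaptive schedules cannot attain this term, and the softmax rule can stall for exponentially many rounds. This answers \textbf{Question 3}.
\end{itemize}

\begin{table}[H]
\centering\small
\caption{\small Coefficient of $\sigma\sqrt{L\Delta/(NT)}$ with one active module and common $L,\sigma$, up to absolute constants. The DISA row assumes $T\ge B\sigma^2/(L\Delta)$. Theorems~\ref{thm:main} and~\ref{thm:fixed} cover every $T\ge1$.}
\vspace{4pt}
\begin{tabular}{lcc}
\toprule
\textbf{Result} & \textbf{General coefficient} & \textbf{One relevant module, identity unknown}\\
\midrule
MISA \cite{misa} & $Be^{\eta G^2}\sqrt{1+G^2/\varepsilon}$ & same bound\\
Any non-adaptive schedule & at least $B$ in the worst case & at least $\sqrt B$\\
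\textbf{DISA} & $\Beff$ & $1$, as $T\to\infty$\\
Any method & at least $\Beff$, for each profile & at least $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Layer-wise and module-wise optimization.} MISA \cite{misa} is our starting point. Later methods that sample layers adaptively include GRASS \cite{grass}, which uses gradient norms, and AdaLeZO \cite{adalezo}, which uses a bandit in zeroth-order training. DECA \cite{deca} proves the standard square-root rate for decentralized block-wise Adam. Drop-Muon \cite{dropmuon} optimizes a fixed distribution over subsets of layers. OMGD \cite{omgd} obtains a better exponent for finite sums by traversing all pairs of masks and samples. Its constants depend on the size of the data set, so it does not apply to the stochastic oracle studied here.

\textbf{Fixed non-uniform sampling.} Sampling blocks according to their smoothness goes back to Nesterov \cite{nesterov}. Stochastic block methods for non-convex problems are analyzed in \cite{danglan,xuyin}. The closest precedent for the form of our bound is due to Deng, Lan, and Rangarajan \cite{deng}. For convex problems they obtain the coefficient $(\sum_bM_b^{2/3}D_b^{1/3})^{3/2}$ from given gradient bounds $M_b$ and given bounds $D_b$ on the squared distance to a solution. Our allocation has the same cube-root form. Here, however, the weights are loss decreases, which depend on the trajectory and must be learned from the active modules alone.

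\textbf{Adaptive sampling and step sizes.} Glasmachers and Dogan \cite{acf} adapt coordinate frequencies to observed progress. Other rules use safe gradient bounds \cite{stich} or bandit feedback \cite{namkoong,salehi}. Zhuang, Cutkosky, and Orabona \cite{zhuang} learn a step size from the inner product of two independent stochastic gradients, and we use the same statistic. Growing a step size from a small initial estimate is familiar from DoG \cite{dog}, and assigning first-order loss changes to parts of a network appears in \cite{lca}. We know of no earlier non-convex stochastic guarantee that adapts optimally to the distribution of the decrease over blocks.

\textbf{Adam and lower bounds.} Adam with fixed parameters can fail to converge \cite{reddi}. Taking $\varepsilon/(1-\beta_2)$ large is a known remedy under bounded gradients \cite{zaheer}, and our inner loop works in this regime without that assumption. Our stochastic lower bounds combine independent copies of the hard instance of Arjevani et al.\ \cite{arjevani}.

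\section{Descent-based Importance Sampling}

\subsection{Problem Formulation}

We minimize a differentiable function $f(\theta)=\E_\xi[F(\theta;\xi)]$ over $\theta=(\theta_1,\dots,\theta_B)$, where $\theta_b\in\mathbb R^{d_b}$, starting from $\theta^1$. The memory constraint is a family $\cS$ of \emph{admissible} subsets of $[B]$. It contains all singletons and is closed under taking subsets. A \emph{query} specifies a point $\theta$ and a set $S\in\cS$, and returns stochastic gradients $(g_b)_{b\in S}$ computed from a fresh independent sample.

\begin{assumption}\label{as:smooth}
We have $f(\theta^1)-\inf f\le\Delta$ for some $\Delta>0$. There are $L_1,\dots,L_B>0$ such that, for every $S\in\cS$, every $\theta$, and every $x$ supported on $S$,
\[
\sum_{b\in S}L_b^{-1}\|\nabla_bf(\theta+x)-\nabla_bf(\theta)\|^2\le\sum_{b\in S}L_b\|x_b\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:noise}
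There are $\sigma_1,\dots,\sigma_B>0$ such that every query satisfies $\E g_b=\nabla_bf(\theta)$ and $\E\|g_b-\nabla_bf(\theta)\|^2\le\sigma_b^2$.
\end{assumption}

Every $L$-smooth function satisfies the smoothness condition with $L_b=L$. The noise may be correlated across modules. Let $\theta^n$ be the iterate at the start of round $n$. As in \cite{misa}, the error is
\[
\cE=\frac1N\sum_{n=1}^N\E\|\nabla f(\theta^n)\|^2 .
\]

\subsection{Block Sampling Strategy}

\textbf{Why the softmax rule must change.} MISA draws module $b$ with probability proportional to $\exp(\eta G_b)$. The score $G_b$ starts at zero. After a visit it becomes $\beta G_b+(1-\beta)T^{-1}\sum_t\|g_b^t\|^2$, where $\beta\in(0,1)$. This score counts noise as importance, and the resulting exponential delay can really occur.

\begin{proposition}\label{prop:softmax}
For all $L,G,\eta>0$ there is an $L$-smooth problem with two scalar modules, gap $G^2/L$, and stochastic partial derivatives bounded by $G$, on which MISA with one active module satisfies $\cE\ge G^2/4$ for all $N\le\frac12e^{\eta(1-\beta)G^2}$. This holds for every $T$ and every inner optimizer.
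\end{proposition}

\textbf{The allocation problem.} Suppose that module $b$ is active in a fraction $q_b$ of $K$ steps and removes an amount $D_b$ of loss. The usual SGD bound suggests an error $\sqrt{\sigma_b^2L_bD_b/(q_bK)}$ on that module. This heuristic motivates the following definitions. Let $\cP=\mathrm{conv}\{\one_S:S\in\cS\}$ be the set of attainable inclusion probabilities. For $u\in[0,\infty)^B$ and $J\subseteq[B]$, put
\begin{equation}\label{eq:defs}
\Phi(u)=\inf_q\sum_{b=1}^B\sqrt{\frac{u_b}{q_b}},\qquad
V_J=\inf_q\sum_{b\in J}\frac{\sigma_b^2L_b}{q_b},\qquad
\Lambda=\min_q\max_b\frac{L_b}{q_b},
\end{equation}
where $q$ ranges over the strictly positive vectors in $\cP$. Write $V=V_{[B]}$, and let $q^*$ and $q^0$ attain $V$ and $\Lambda$. For $u>0$, the first problem has a unique minimizer $q(u)$.

With one active module, H\"older's inequality gives
\[
q_b(u)\propto u_b^{1/3},\qquad \Phi(u)=\Big(\sum_bu_b^{1/3}\Big)^{3/2},\qquad V_J=\Big(\sum_{b\in J}\sigma_b\sqrt{L_b}\Big)^2,\qquad\Lambda=\sum_bL_b .
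\]
If any $k\le B$ modules may be active and the constants $L,\sigma$ are common, then $V=B^2\sigma^2L/k$ and $\Lambda=BL/k$.

\begin{proposition}\label{prop:phi}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item[(i)] It is nondecreasing and concave. Moreover, $\Phi(cu)=\sqrt c\,\Phi(u)$ for $c\ge0$, and $\Phi(u+u')\le\sqrt2\,(\Phi(u)+\Phi(u'))$.
\item[(ii)] Let $u>0$, $q=q(u)$, and $\phi_b=\sqrt{u_b/q_b}$. Then $\sum_b\phi_bq_b'/q_b\le\Phi(u)$ for every $q'\in\cP$.
\item[(iii)] With the same notation, $\Phi\big((z_b^3u_b)_b\big)\ge\Phi(u)+\frac32\sum_b\phi_b(z_b-1)$ for every $z\ge0$.
\item[(iv)] If $D\ge0$ is supported on $J$, then $\Phi\big((\sigma_b^2L_bD_b)_b\big)\le\sqrt{V_J\sum_bD_b}$. For $J=[B]$ and $D_b=\Delta\sigma_b^2L_b/(q_b^*V)$, both sides equal $\sqrt{\Delta V}$ and the minimizer is $q^*$.
\end{enumerate}
\end{proposition}

Part (ii) is the condition of weighted proportional fairness \cite{kelly}. It drives both our upper bound and our lower bound.

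\subsection{The DISA Method}

Algorithm~\ref{alg:disa} stores a score $R_b$ for each module. Up to a constant, it estimates $L_b$ times the loss removed by that module so far. A larger score raises the module's weight in the allocation and its learning rate.

Each round begins with two gradient averages at the current point. Their inner product is unbiased for $\|\nabla_bf\|^2$ and updates the score. If it is very large relative to the score, the module immediately receives the largest learning rate. Lines 8--13 are the inner loop and closing momentum step of \cite[Algorithm 1]{misa}. Their parameters are chosen, for each active module, so that
\begin{equation}\label{eq:adam}
\alpha_b=\frac{\gamma_b\sqrt{\varepsilon_b}}{128L_bT},\qquad
\frac{\varepsilon_b}{(1-\beta_2)T}\ge\nu_b^2,\qquad
\nu_b:=32\Big(\|a_b\|+\frac{\sigma_b\sqrt{T\gamma_b}}{\bg_b}\Big).
\end{equation}
One may fix any $\beta_2\in[0,1)$ and solve for $\varepsilon_b$. Alternatively, one may fix any $\varepsilon_b>0$ and take $\beta_2$ close enough to one in that round.

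\begin{algorithm}[H]
\caption{\textbf{Descent-based Importance Sampling (DISA)}}\label{alg:disa}
\begin{algorithmic}[1]
\REQUIRE $\theta^1$, $N$, $T$, $\beta_1\in[0,1)$, and the bounds $L_b,\sigma_b$
\STATE Set $s_b=\sigma_b^2/T$ and $R_b^1=10^4s_b$ for all $b$
\FOR{$n=1,\dots,N$}
\STATE Set $q^n=q\big((s_bR_b^n)_b\big)$, $p^n=\frac12(q^n+q^0)$, and $\bg_b^n=\min\big\{1,\frac15\sqrt{R_b^n/(Np_b^ns_b)}\big\}$
\STATE Draw $S_n\in\cS$ with inclusion probabilities $p^n$ \note{Lines 5--14 act on all $b\in S_n$}
\STATE Let $a_b,a_b'$ be independent averages of $T$ queries each at $\theta^n$; set $\hat h_b^n=\langle a_b,a_b'\rangle$ \note{Probe}
\STATE Set $\gamma_b^n=1$ if $\bg_b^n\hat h_b^n\ge R_b^n/16$, and $\gamma_b^n=\bg_b^n$ otherwise
\STATE Choose the Adam parameters by \eqref{eq:adam}; release $a_b,a_b'$
\STATE Set $x^0=\theta^n$ and $m_b^0=v_b^0=0$
\FOR{$t=1,\dots,T$}
\STATE Query $g_b^t$ at $x^{t-1}$; set $m_b^t=\beta_1m_b^{t-1}+(1-\beta_1)g_b^t$ and $v_b^t=\beta_2v_b^{t-1}+(1-\beta_2)(g_b^t)^2$
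\STATE $x_b^t=x_b^{t-1}-\alpha_bm_b^t/\sqrt{v_b^t+\varepsilon_b}$
\ENDFOR
\STATE $\theta_b^{n+1}=x_b^T-\alpha_b\frac{\beta_1}{1-\beta_1}m_b^T/\sqrt{v_b^T+\varepsilon_b}$; release $m_b,v_b$ \note{Closing step and reset}
\STATE $R_b^{n+1}=\max\{R_b^1,\;R_b^n+\bg_b^n\hat h_b^n\}$ \note{Inactive weights and scores are unchanged}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Memory Analysis}

Apart from the weights, only $\cO(B)$ scalars survive a round. The averages $a_b,a_b'$ can use the buffers that later hold $m_b,v_b$, so DISA needs the same module-sized buffers as MISA. A round makes $3T$ queries instead of $T$. Appendix~\ref{app:sampling} gives an efficient sampler for a parameter budget.

\section{Convergence Analysis}

Assumptions~\ref{as:smooth} and~\ref{as:noise} are in force throughout. In the formal statements, $\cO(\cdot)$ hides only absolute constants. All proofs are in Appendix~\ref{app:theory}.

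\textbf{Limitations in existing analysis.} The proof in \cite{misa} passes from module gradients to the full gradient through the smallest sampling probability. With one active module, this probability is at most $1/B$. Such an argument can only penalize a departure from uniform sampling.

\textbf{New challenges.} A frozen module can become important while it is unobserved. The scores are noisy, and they control the learning rates that generate their own future values. In addition, Adam's denominator is correlated with its numerator, and the noise has only two finite moments.

\textbf{Analysis highlights.} We use $\Phi((s_bR_b)_b)$, the optimal value of the allocation problem, as a potential. The probabilities and learning rates are matched so that its expected increase controls the unweighted sum of the squared module gradients, including the unobserved ones. Modules outside this argument take the largest step with high probability and are charged directly to the loss. The scores are in turn bounded by the decrease in loss, which bounds the potential.

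\textbf{Main results.} The quantity $\alpha_b/\sqrt{\varepsilon_b}$ is the nominal step size of the inner loop. Define the \emph{credit} of module $b$ as its accumulated first-order decrease plus a noise floor:
\begin{equation}\label{eq:credit}
\Delta_b=\E\sum_{n:\,b\in S_n}\frac{T\alpha_b^n}{\sqrt{\varepsilon_b^n}}\,\|\nabla_bf(\theta^n)\|^2+\frac{40\sigma_b^2}{L_bT}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $N,T\ge1$, DISA satisfies
\begin{equation}\label{eq:main}
\cE\le\frac{500\,\Phi\big((\sigma_b^2L_b\Delta_b)_b\big)}{\sqrt{NT}}+\frac{260\,\Lambda\sum_b\Delta_b}{N}.
\end{equation}
Moreover,
\begin{equation}\label{eq:budget}
\sum_{b\in J}\Delta_b\le6D_J+60\sum_{b\in J}\frac{\sigma_b^2}{L_bT}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $J=[B]$ and $D_J=\Delta$;
\item[(b)] at most one module is active per round, $J=\{b\}$, and $D_J=\E\sum_{n:\,S_n=\{b\}}\big(f(\theta^n)-f(\theta^{n+1})\big)$;
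\item[(c)] $f(\theta)=f_J(\theta_J)+f_{J^c}(\theta_{J^c})$ and $D_J=f_J(\theta_J^1)-\inf f_J$.
\end{enumerate}
\end{theorem}

Case (b) shows that a module's credit is controlled by the loss it actually removes. Set
\[
T_0=\sum_b\frac{\sigma_b^2}{L_b\Delta},
\]
which does not depend on $N$. For $T\ge T_0$, case (a) gives $\sum_b\Delta_b\le66\Delta$.

\begin{corollary}[Effective number of modules]\label{cor:eff}
Suppose that one module is active per round, $L_b=L$, $\sigma_b=\sigma$, and $T\ge T_0$. Let $\pi_b=\Delta_b/\sum_j\Delta_j$. Then
\[
\cE=\cO\bigg(\Beff\,\sigma\sqrt{\frac{L\Delta}{NT}}+\frac{BL\Delta}N\bigg),\qquad \Beff=\Big(\sum_b\pi_b^{1/3}\Big)^{3/2}\in[1,B].
\]
\end{corollary}

The credits depend on the run. The next bounds depend only on the problem, and DISA is not told which of them applies.

\begin{corollary}[Adaptation to unknown structure]\label{cor:apriori}
Let $T\ge T_0$ and $\mathcal R=\Lambda\Delta/N+\Phi\big((\sigma_b^4)_b\big)/(T\sqrt N)$.
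\begin{enumerate}
\item[(i)] For every $f$, we have $\cE=\cO\big(\sqrt{\Delta V/(NT)}+\Lambda\Delta/N\big)$.
\item[(ii)] If $f=\sum_bf_b(\theta_b)$ and $f_b$ has initial gap at most $D_b$, then
\[
\cE=\cO\bigg(\frac{\Phi\big((\sigma_b^2L_bD_b)_b\big)}{\sqrt{NT}}+\mathcal R\bigg).
\]
\item[(iii)] For every $f$, with $\kappa_b=\sup_\theta\|\nabla_bf(\theta)\|\in[0,\infty]$,
\[
\cE=\cO\bigg(\min_{J\subseteq[B]}\bigg\{\sqrt{\frac{\Delta V_J}{NT}}+\sum_{b\notin J}\kappa_b^2\bigg\}+\mathcal R\bigg).
\]
\end{enumerate}
\end{corollary}

With $K=NT$ and $T$ of order $K^{1/3}$, the remainder $\mathcal R$ decays as $K^{-2/3}$. The expression in braces is the leading-order guarantee for training the modules in $J$ and freezing all others. Thus DISA matches the best of these $2^B$ guarantees without any separability assumption.

If $\Delta$ is known, as it is for the learning rate in \cite{misa}, the worst-case bound holds for short rounds too.

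\begin{theorem}\label{thm:fixed}
Run Algorithm~\ref{alg:disa} with the fixed values $p=\frac12(q^*+q^0)$ and $\gamma_b=\bg_b=\lambda L_b/p_b$, where $\lambda=\min\{1/(2\Lambda),\sqrt{128T\Delta/(NV)}\}$. For all $N,T\ge1$,
\[
\cE\le46\sqrt{\frac{\Delta V}{NT}}+\frac{512\Lambda\Delta}N .
\]
\end{theorem}

\textbf{Optimality.} The following bounds apply to randomized methods with unlimited memory and computation that access $f$ through queries. The methods may know all the listed parameters. In (a) and (b), the module dimensions are sufficiently large.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] Fix $\cS$ and positive $L_b,\sigma_b,D_b$. Let $u_b=\sigma_b^2L_bD_b$ and $K\ge\max_b\sigma_b^2/(L_bD_bq_b(u))$. For every method making $K$ queries, there is a separable problem with component gaps at most $D_b$ on which its output $\hat\theta$ satisfies
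\[
\E\|\nabla f(\hat\theta)\|^2\ge c\,\Phi(u)/\sqrt K .
\]
In particular, the worst-case error for total gap $\Delta$ is at least $c\sqrt{\Delta V/K}$ when $K\ge V/(\Delta\min_bL_b^2)$.
\item[(b)] Suppose that one module is active per query, the constants $L,\sigma$ are common, and $K\ge B\sigma^2/(L\Delta)$. If the sequence of modules is chosen independently of the answers, then some problem depending on a single module forces $\E\|\nabla f(\hat\theta)\|^2\ge c\,\sigma\sqrt{BL\Delta/K}$.
\item[(c)] Suppose that $L_b=L$, each round queries and modifies only one set of at most $k$ modules, and $N\ge B/k$. Then some noiseless problem forces $\cE\ge BL\Delta/(2kN)$, whatever the value of $T$.
\end{enumerate}
\end{theorem}

Taking $\hat\theta$ to be a uniformly chosen iterate turns (a) and (b) into bounds on $\cE$. Part (a) matches the leading term of Corollary~\ref{cor:apriori}(ii) for every profile $(D_b)_b$. On the problems in (b), the leading term of DISA is $\cO(\sigma\sqrt{L\Delta/K})$, so adaptation saves a factor of order $B$ in queries at high accuracy. Part (c) matches the term $\Lambda\Delta/N$ when $L$ is common and any $k$ modules may be active.

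Finally, tuning the learning rate alone does not suffice once both moments are reset.

\begin{proposition}\label{prop:adam}
Fix $\varepsilon>0$ and $\beta_1,\beta_2\in[0,1)$, and take $B=T=1$. There are a smooth convex problem with bounded unbiased stochastic gradients and a constant $c'>0$ such that repeating lines 8--13 gives $\cE\ge c'$ for every $N$ and every constant learning rate $\alpha>0$.
\end{proposition}

\begin{remark}
Proposition~\ref{prop:adam} concerns the practical Algorithm 1 of \cite{misa}. It does not apply to the AMSGrad-type variant in the formal theorem of that paper. The mechanism is the normalization bias known from \cite{reddi}.
\end{remark}

\section{Conclusion and Limitation}

\textbf{Conclusions.} The statistical cost of module-wise training is determined by how the decrease in loss is distributed over the modules. DISA learns this distribution with one score per module. It attains the optimal leading term for every profile and memory constraint, under smoothness and bounded variance.

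\textbf{Limitations.} DISA needs the horizon and upper bounds on $L_b$ and $\sigma_b$. Condition \eqref{eq:adam} keeps Adam's preconditioner close to a scalar on each module in a typical round, so we establish no benefit from coordinate-wise preconditioning. We do not know whether the second term of $\mathcal R$ is necessary. The stochastic lower bounds are for bounded variance, and we do not claim them under a fixed almost-sure gradient bound. The constants are not optimized, and the method has not been tested experimentally.

\appendix

\section{Algorithm Details}\label{app:sampling}

Consider the parameter budget $\cS=\{S:\sum_{b\in S}d_b\le\delta d\}$, where $d=\sum_bd_b$ and every $d_b\le\delta d$. The set $\mathcal Q=\{q\in[0,1]^B:\sum_bd_bq_b\le\delta d\}$ contains $\cP$. Over $\mathcal Q$, the allocation problem has the solution $q_b=\min\{1,t(u_b/d_b)^{1/3}\}$, with $t$ determined by the budget.

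Every vector $q/2$ with $q\in\mathcal Q$ can be realized by dependent rounding in the manner of \cite{srinivasan}. While two coordinates of $q$ are fractional, move them in opposite directions, keeping $\sum_bd_bq_b$ fixed, until one becomes $0$ or $1$. Choose between the two directions at random so that the mean is preserved. At the end, at most one coordinate is fractional. With probability $1/2$, return the set of coordinates equal to one. Otherwise, return the fractional module alone with probability equal to its value, and the empty set in the remaining case. The output is admissible and has inclusion probabilities $q/2$.

The upper-bound proofs use only that $\cP$ is a compact convex set of realizable inclusion probabilities containing a positive vector. We may therefore run DISA with $\mathcal Q/2$ in its place. This increases $\Phi$ by at most $\sqrt2$, and $V_J$ and $\Lambda$ by at most $2$.

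\section{Theoretical Analysis}\label{app:theory}

\subsection{Notation}

Let $h_b^n=\|\nabla_bf(\theta^n)\|^2$, and let $\E_n$ denote expectation given everything before $S_n$ is drawn. The quantities $h_b^n,R_b^n,p_b^n,\bg_b^n$ are fixed under $\E_n$. For a random vector $y$, write $\|y\|_{L^2}=(\E\|y\|^2)^{1/2}$. Line 3 of the algorithm ensures
\begin{equation}\label{eq:basic}
p_b^n\ge\frac{q_b^n}2,\qquad p_b^n\ge\frac{L_b}{2\Lambda},\qquad p_b^n(\bg_b^n)^2s_b\le\frac{R_b^n}{25N}.
\end{equation}
Integrating Assumption~\ref{as:smooth} along a segment gives, for $x$ supported on an admissible set,
\begin{equation}\label{eq:smooth}
f(\theta+x)\le f(\theta)+\langle\nabla f(\theta),x\rangle+\frac12\sum_bL_b\|x_b\|^2 .
\end{equation}
In particular, $\|\nabla_bf(\theta)\|^2\le2L_b(f(\theta)-\inf f)$.

\subsection{Proofs of Propositions~\ref{prop:softmax} and~\ref{prop:phi}}

\begin{proof}[Proof of Proposition~\ref{prop:softmax}]
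Take $f(\theta)=(G^2/L)\sin(L\theta_2/G)$ and start at zero. The stochastic derivative for module 1 is $\pm G$ with equal probabilities. The derivative for module 2 is exact.

With probability $1/2$, the first round selects module 1. From then until module 2 is first selected, the scores satisfy $G_1\ge(1-\beta)G^2$ and $G_2=0$. Each such round selects module 2 with probability at most $e^{-\eta(1-\beta)G^2}$. By a union bound, with probability at least $1/4$ module 2 is never selected in $N$ rounds. On this event $\|\nabla f\|=G$ throughout.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phi}]
(i) The function $\Phi$ is an infimum of nondecreasing concave functions, each homogeneous of degree $1/2$. For positive $q,q'\in\cP$, evaluating the objective at $(q+q')/2$ gives
\[
\Phi(u+u')\le\sum_b\sqrt{2u_b/q_b}+\sum_b\sqrt{2u_b'/q_b'} .
\]
Now take the infimum over $q$ and $q'$.

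(ii) The partial derivatives of the objective at its minimizer are $-\phi_b/(2q_b)$. First-order optimality gives $\sum_b(\phi_b/q_b)(q_b'-q_b)\le0$, and $\sum_b\phi_b=\Phi(u)$.

(iii) Fix a positive $q'\in\cP$ and put $t_b=q_b'/q_b$. The AM--GM inequality gives $z_b^{3/2}t_b^{-1/2}+t_b/2\ge3z_b/2$. Together with (ii), this yields
\[
\sum_b\sqrt{z_b^3u_b/q_b'}=\sum_b\phi_bz_b^{3/2}t_b^{-1/2}\ge\frac32\sum_b\phi_bz_b-\frac12\Phi(u).
\]
Taking the infimum over $q'$ proves the claim.

(iv) The inequality is Cauchy--Schwarz. For the stated $D$, the gradient of $\sum_b\sqrt{\sigma_b^2L_bD_b/q_b}$ at $q^*$ is a positive multiple of the gradient of $\sum_b\sigma_b^2L_b/q_b$ at $q^*$. Both functions are convex, so $q^*$ minimizes both. Substitution gives the value $\sqrt{\Delta V}$.
\end{proof}

\subsection{Descent in One Round}

\begin{lemma}\label{lem:round}
Fix a point $\theta$, a set $S\in\cS$, and numbers $\bg_b\in(0,1]$. Let $\gamma_b\in[\bg_b,1]$ be arbitrary measurable functions of the probes, and choose the Adam parameters by \eqref{eq:adam}. With $h_b=\|\nabla_bf(\theta)\|^2$, the output $\theta^+$ of the round satisfies
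\[
\E[f(\theta)-f(\theta^+)]\ge\sum_{b\in S}\frac{h_b\,\E\gamma_b-s_b\,\E\gamma_b^2}{256L_b}.
\]
\end{lemma}

\begin{proof}
Replacing $\theta_b$ by $\sqrt{L_b}\theta_b$ divides $g_b,\sigma_b,\nu_b$ by $\sqrt{L_b}$. If we also replace $\varepsilon_b$ by $\varepsilon_b/L_b$ and $\alpha_b$ by $\sqrt{L_b}\alpha_b$, the recursion and \eqref{eq:adam} are preserved. We may thus assume $L_b=1$. Until the last paragraph of the proof, all expectations are conditional on the probes. Sums over $b$ run over $S$. Put $\mu_b=\gamma_b/128$ and $x^{T+1}=\theta^+$.

\textbf{Unrolling the momentum.} Let $\Gamma_b^t=\mathrm{Diag}(1+v_b^t/\varepsilon_b)^{-1/2}$, so that step $t$ equals $-(\mu_b/T)\Gamma_b^tm_b^t$. Define $w_b=\max_t\|I-\Gamma_b^t\|_{\mathrm{op}}$. For $y\ge0$ we have $(1-(1+y)^{-1/2})^2\le\min\{1,y\}$. Also $\|v_b^t\|_\infty\le(1-\beta_2)\sum_{j=1}^T\|g_b^j\|^2$. Hence
\begin{equation}\label{eq:defect}
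w_b^2\le\min\Big\{1,\ \frac1{T\nu_b^2}\sum_{j=1}^T\|g_b^j\|^2\Big\}.
\end{equation}
In the first $t\le T$ steps, $g_b^j$ receives total momentum weight $\omega_{tj}=1-\beta_1^{t-j+1}$ if $j\le t$, and $\omega_{tj}=0$ otherwise. The closing step adds $\beta_1^{T-j+1}$, so $\omega_{T+1,j}=1$. All individual weights are nonnegative. Therefore, for $t\le T+1$,
\begin{equation}\label{eq:unroll}
x_b^t-\theta_b=-\mu_b\Big(\frac1T\sum_{j=1}^T\omega_{tj}g_b^j-e_b^t\Big),\qquad\|e_b^t\|\le\frac{w_b}T\sum_{j=1}^T\|g_b^j\|.
\end{equation}

\textbf{Bounding the displacement.} Define
\begin{gather*}
X=\max_{t\le T+1}\|x^t-\theta\|_{L^2},\qquad Y^2=\sum_b\mu_b^2(\sqrt{h_b}+\sqrt{s_b})^2,\\
r_b^2=\frac1T\sum_{j=1}^T\E\|\nabla_bf(x^{j-1})-\nabla_bf(\theta)\|^2,\qquad M_b=\sqrt{h_b}+r_b+\sigma_b .
\end{gather*}
The number $X$ is finite by induction over the steps, since $\|\Gamma_b^t\|_{\mathrm{op}}\le1$. Assumption~\ref{as:smooth} gives $\sum_br_b^2\le X^2$. Minkowski's inequality gives $T^{-1}\sum_j\E\|g_b^j\|^2\le M_b^2$. By \eqref{eq:defect}, it follows that $\|w_b\|_{L^2}\le\min\{1,M_b/\nu_b\}$.

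The errors $\zeta_b^j=g_b^j-\nabla_bf(x^{j-1})$ are martingale differences. Thus
\[
\Big\|\frac1T\sum_j\omega_{tj}g_b^j\Big\|_{L^2}\le\sqrt{h_b}+r_b+\sqrt{s_b}.
\]
To control $e_b^t$ with only two moments, we center the norms of the errors. Let
\[
U_b=\frac1T\sum_j\Big(\|\zeta_b^j\|-\E\big[\|\zeta_b^j\|\,\big|\,\text{the past before query }j\big]\Big).
\]
Then $\|U_b\|_{L^2}\le\sqrt{s_b}$ and $T^{-1}\sum_j\|\zeta_b^j\|\le\sigma_b+|U_b|$. Using $w_b\le1$ on every term except $\sigma_b$, we obtain
\[
\|e_b^t\|_{L^2}\le\sqrt{h_b}+r_b+\sqrt{s_b}+\sigma_bM_b/\nu_b\le2(\sqrt{h_b}+r_b+\sqrt{s_b}).
\]
The last step uses $\nu_b\ge\sigma_b\sqrt T$. By \eqref{eq:unroll}, $\|x_b^t-\theta_b\|_{L^2}\le3\mu_b(\sqrt{h_b}+\sqrt{s_b}+r_b)$. Taking the Euclidean norm over $b$ gives $X\le3Y+3X/128$, and hence $X\le4Y$.

\textbf{Bounding the decrease.} The map $M\mapsto M\min\{1,M/\nu_b\}$ is $2$-Lipschitz on $[0,\infty)$. Cauchy--Schwarz therefore gives
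\[
\E\|e_b^{T+1}\|\le M_b\min\{1,M_b/\nu_b\}\le\frac{2(h_b+\sigma_b^2)}{\nu_b}+2r_b .
\]
Insert \eqref{eq:unroll} with $t=T+1$ into \eqref{eq:smooth}. Since the errors $\zeta_b^j$ have mean zero,
\begin{equation}\label{eq:dec}
\E[f(\theta)-f(\theta^+)]\ge\sum_b\mu_b\Big(h_b-\frac{2\sqrt{h_b}(h_b+\sigma_b^2)}{\nu_b}\Big)-3\sum_b\mu_b\sqrt{h_b}\,r_b-\frac{X^2}2 .
\end{equation}
The last two terms have total magnitude at most
\[
3YX+\frac{X^2}2\le20Y^2\le40\sum_b\mu_b^2(h_b+s_b)\le\frac{10}{32}\sum_b\mu_b(h_b+\gamma_bs_b).
\]
Let $Z_b=\|a_b-\nabla_bf(\theta)\|/\sqrt{s_b}$. From $\sqrt{h_b}\le\|a_b\|+\sqrt{s_b}Z_b$ and the definition of $\nu_b$,
\[
\frac{\sqrt{h_b}}{\nu_b}\le\frac1{32}\Big(1+\frac{\bg_b}{\gamma_b}Z_b\Big),\qquad\frac{\sigma_b^2}{\nu_b}\le\frac{\sqrt{\gamma_bs_b}}{32}.
\]
Consequently,
\[
\frac{2\sqrt{h_b}(h_b+\sigma_b^2)}{\nu_b}\le\frac{h_b}{16}\Big(1+\frac{\bg_b}{\gamma_b}Z_b\Big)+\frac{h_b+\gamma_bs_b}{32}.
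\]
The right side of \eqref{eq:dec} is thus at least
\[
\frac1{128}\sum_b\Big(\frac{19}{32}\gamma_bh_b-\frac{11}{32}\gamma_b^2s_b-\frac2{32}\bg_bh_bZ_b\Big).
\]

Finally, average over the probes. Since $\E Z_b\le1$ and $\bg_b\le\E\gamma_b$, the $b$-th summand has mean at least $\frac12(h_b\E\gamma_b-s_b\E\gamma_b^2)$.
\end{proof}

By induction on $n$, Lemma~\ref{lem:round} shows that $f(\theta^n)$ is integrable. The same then holds for every $h_b^n$.

\subsection{The Probes and the Scores}

\begin{lemma}\label{lem:probe}
Condition on the history before round $n$ and on $S_n$, and fix $b\in S_n$. Drop the indices $b,n$ and write $z=(R_b^{n+1}/R_b^n)^{1/3}$. Then:
\begin{enumerate}
\item[(i)] $\E\hat h=h$ and $\mathrm{Var}(\hat h)\le2hs+s^2$;
\item[(ii)] $s\,\E\gamma^2\le2\bg^2s+\frac12h\,\E\gamma$;
\item[(iii)] if $\bg h\le R/8$, then $\E z-1\ge(\bg h/2-4\bg^2s)/(3R)$;
\item[(iv)] if $\bg h>R/8$, then $\E\gamma\ge0.99$ and $\E z\ge1$.
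\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $R\ge10^4s$.

(i) Write $a=\nabla_bf+\zeta$ and $a'=\nabla_bf+\zeta'$. The errors are independent and centered, with second moments at most $s$. The three terms in
\[
\hat h-h=\langle\nabla_bf,\zeta\rangle+\langle\nabla_bf,\zeta'\rangle+\langle\zeta,\zeta'\rangle
\]
are centered and pairwise uncorrelated. Their variances are at most $hs$, $hs$, and $s^2$. In particular, $\E\hat h^2\le(h+s)^2$.

(ii) If $h\ge2s$, then $\gamma^2s\le\gamma h/2$. If $h<2s$, Markov's inequality gives $\Prob(\bg\hat h\ge R/16)\le256\bg^2(3s)^2/R^2\le\bg^2$. In that case $\E\gamma^2\le2\bg^2$.

(iii) For every real $y$,
\[
\max\{0,1+y\}^{1/3}\ge1+\frac y3-\frac{2y^2}3 .
\]
Indeed, the right side is nonpositive for $y\le-1$. For $y=t^3-1$ with $t\ge0$, the inequality reads $(t-1)^2(t+2)\le2(t-1)^2(t^2+t+1)^2$, which is true. Apply it with $y=\bg\hat h/R$, noting that $z^3\ge\max\{0,1+y\}$. The claim follows from $\E y=\bg h/R$ and
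\[
2\E y^2\le\frac{4\bg^2h^2+4\bg^2s^2}{R^2}\le\frac{\bg h}{2R}+\frac{4\bg^2s}R .
\]

(iv) Here $h>1250s$, so Chebyshev's inequality gives $\Prob(\hat h<h/2)\le4(2hs+s^2)/h^2<0.01$. When $\hat h\ge h/2$, we have $\bg\hat h>R/16$. Then $\gamma=1$ and $z\ge(17/16)^{1/3}\ge1.02$. Since $z\ge0$ always, $\E z\ge0.99\cdot1.02>1$.
\end{proof}

Define
\begin{gather*}
A_b=\E\sum_{n:\,b\in S_n}\gamma_b^nh_b^n,\qquad\bar A_b=\E\sum_{n=1}^Np_b^n\bg_b^nh_b^n,\\
Q_b=\E\sum_{n=1}^Np_b^n(\bg_b^n)^2s_b,\qquad\rho_b=\max_{n\le N+1}\E R_b^n .
\end{gather*}
These are finite because $h_b^n$ is integrable and the conditional mean of $|\hat h_b^n|$ is at most $h_b^n+s_b$. From \eqref{eq:adam}, \eqref{eq:credit}, and \eqref{eq:basic},
\begin{equation}\label{eq:AQ}
\bar A_b\le A_b=128(L_b\Delta_b-40s_b),\qquad Q_b\le\rho_b/25 .
\end{equation}

\begin{lemma}\label{lem:score}
For every $b$, we have $\frac{49}{50}\rho_b\le10008s_b+2\bar A_b$. Consequently, $\rho_b\le262L_b\Delta_b$.
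\end{lemma}

\begin{proof}
Let $I_n=\bg_b^n\hat h_b^n$ if $b\in S_n$, and $I_n=0$ otherwise. Unrolling line 14 gives
\[
R_b^n=R_b^1+\max_{1\le j\le n}\sum_{i=j}^{n-1}I_i,
\]
where an empty sum is zero. By Lemma~\ref{lem:probe}(i), $H_n=\sum_{i\le n}(I_i-\one_{\{b\in S_i\}}\bg_b^ih_b^i)$ is a martingale with $\E H_N^2\le s_b(2\bar A_b+Q_b)$. The subtracted terms are nonnegative, so
\[
R_b^n\le R_b^1+\sum_{i\le N:\,b\in S_i}\bg_b^ih_b^i+2\max_{i\le N}|H_i| .
\]
Doob's inequality and AM--GM now give
\[
\rho_b\le10^4s_b+\bar A_b+4\sqrt{s_b(2\bar A_b+Q_b)}\le10008s_b+2\bar A_b+Q_b/2 .
\]
By \eqref{eq:AQ}, $Q_b/2\le\rho_b/50$ and $10008s_b+2\bar A_b\le256L_b\Delta_b$. Both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Call module $b$ \emph{regular} in round $n$ if $\bg_b^n<1$ and $\bg_b^nh_b^n\le R_b^n/8$. This property is determined before $S_n$ is drawn.

\textbf{Regular modules.} Put $\Phi_n=\Phi((s_bR_b^n)_b)$. Fix $n$ and omit it as a superscript. Let $\phi_b=\sqrt{s_bR_b/q_b}$ and $z_b=(R_b^{n+1}/R_b^n)^{1/3}$, so that $z_b=1$ for inactive modules. Parts (iii) and (iv) of Lemma~\ref{lem:probe} imply, for every $b$,
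\[
\E_nz_b-1\ge\frac{p_b}{3R_b}\Big(\frac{\bg_bh_b}2\one_{\{b\text{ regular}\}}-4\bg_b^2s_b\Big).
\]
Proposition~\ref{prop:phi}(iii) then gives
\[
\E_n\Phi_{n+1}-\Phi_n\ge\frac14\sum_{b\text{ regular}}\frac{\phi_bp_b\bg_b}{R_b}h_b-2\sum_b\phi_b\frac{p_b\bg_b^2s_b}{R_b}.
\]
For a regular module, the score and the noise level cancel from the first coefficient:
\[
\frac{\phi_bp_b\bg_b}{R_b}=\frac15\sqrt{\frac{p_b}{Nq_b}}\ge\frac1{5\sqrt{2N}}.
\]
Using \eqref{eq:basic} and $\sum_b\phi_b=\Phi_n$ for the second sum, we obtain
\[
\E_n\Phi_{n+1}-\Phi_n\ge\frac1{20\sqrt{2N}}\sum_{b\text{ regular}}h_b^n-\frac2{25N}\Phi_n .
\]
By concavity and monotonicity, $\E\Phi_n\le\Phi((s_b\rho_b)_b)$ for all $n\le N+1$. Summing over $n$ yields
\begin{equation}\label{eq:regular}
\E\sum_{n=1}^N\sum_{b\text{ regular}}h_b^n\le20\sqrt{2N}\cdot\frac{27}{25}\,\Phi\big((s_b\rho_b)_b\big)\le30.6\sqrt N\,\Phi\big((s_b\rho_b)_b\big).
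\end{equation}

\textbf{The remaining modules.} If $b$ is not regular, then either $\gamma_b^n=\bg_b^n=1$ or Lemma~\ref{lem:probe}(iv) applies. In both cases, \eqref{eq:basic} gives
\[
\E_n\big[\one_{\{b\in S_n\}}\gamma_b^nh_b^n\big]\ge0.99\,\frac{L_b}{2\Lambda}h_b^n .
\]
Therefore, by \eqref{eq:AQ},
\[
\E\sum_{n=1}^N\sum_{b\text{ not regular}}h_b^n\le\frac{2\Lambda}{0.99}\sum_b\frac{A_b}{L_b}\le260\Lambda\sum_b\Delta_b .
\]
Adding \eqref{eq:regular} and dividing by $N$, we find
\begin{equation}\label{eq:master}
\cE\le\frac{30.6\,\Phi\big((s_b\rho_b)_b\big)}{\sqrt N}+\frac{260\Lambda\sum_b\Delta_b}N .
\end{equation}
Lemma~\ref{lem:score} gives $s_b\rho_b\le262\sigma_b^2L_b\Delta_b/T$. Since $30.6\sqrt{262}<500$, this proves \eqref{eq:main}.

\textbf{Bounding the credits.} Lemma~\ref{lem:round} and Lemma~\ref{lem:probe}(ii) give
\begin{equation}\label{eq:round}
\E_n\big[f(\theta^n)-f(\theta^{n+1})\,\big|\,S_n\big]\ge\sum_{b\in S_n}\frac{h_b^n\,\E_n[\gamma_b^n\mid S_n]-4(\bg_b^n)^2s_b}{512L_b}.
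\end{equation}
In case (a), sum \eqref{eq:round} over all rounds. In case (b), first multiply it by $\one_{\{S_n=\{b\}\}}$. In case (c), apply it to $f_J$ and the admissible set $S_n\cap J$. This is valid even if the noise depends on modules outside $J$, because the proof of Lemma~\ref{lem:round} uses only its conditional mean and variance given the entire past. In all three cases,
\[
\sum_{b\in J}\frac{A_b-4Q_b}{512L_b}\le D_J .
\]
By \eqref{eq:AQ} and Lemma~\ref{lem:score},
\[
\sum_{b\in J}\Big(\Delta_b-\frac{40s_b}{L_b}\Big)\le4D_J+\sum_{b\in J}\frac{Q_b}{32L_b}\le4D_J+\frac13\sum_{b\in J}\Delta_b .
\]
Rearranging proves \eqref{eq:budget}. \qed

\subsection{Proofs of the Corollaries and Theorem~\ref{thm:fixed}}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
Here $\Phi((\sigma^2L\Delta_b)_b)=\Beff\,\sigma\sqrt{L\sum_b\Delta_b}$ and $\Lambda=BL$. Insert $\sum_b\Delta_b\le66\Delta$ into \eqref{eq:main}. The range of $\Beff$ follows from $1\le\sum_b\pi_b^{1/3}\le B^{2/3}$.
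\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apriori}]
Part (i) follows from \eqref{eq:main}, Proposition~\ref{prop:phi}(iv), and $\sum_b\Delta_b\le66\Delta$. For (ii), Theorem~\ref{thm:main}(c) gives $\sigma_b^2L_b\Delta_b\le6\sigma_b^2L_bD_b+60\sigma_b^4/T$. Apply Proposition~\ref{prop:phi}(i) in \eqref{eq:main}.

For (iii), fix $J$ with $\kappa_b<\infty$ for all $b\notin J$. The vector $\bar p=N^{-1}\sum_n\E p^n$ is positive and belongs to $\cP$. For $b\notin J$, the definition of $\bg_b^n$ and Cauchy--Schwarz give
\[
2\bar A_b\le\frac{2\kappa_b^2}{5\sqrt{Ns_b}}\sum_n\E\sqrt{p_b^nR_b^n}\le\frac{2\kappa_b^2}5\sqrt{\frac{N\bar p_b\rho_b}{s_b}}\le\frac{\rho_b}5+\frac{\kappa_b^4N\bar p_b}{5s_b}.
\]
Use the first claim of Lemma~\ref{lem:score} outside $J$ and the second claim inside $J$. For every $b$, this gives
\[
s_b\rho_b\le\one_{\{b\in J\}}\frac{262\sigma_b^2L_b\Delta_b}T+\one_{\{b\notin J\}}\kappa_b^4N\bar p_b+13000\,\frac{\sigma_b^4}{T^2}.
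\]
We bound $\Phi$ on each of these three vectors. On the first, it is $\cO(\sqrt{\Delta V_J/T})$ by Proposition~\ref{prop:phi}(iv). On the second, it is at most $\sqrt N\sum_{b\notin J}\kappa_b^2$, as seen by taking $q=\bar p$ in \eqref{eq:defs}. On the third, it is $\cO(\Phi((\sigma_b^4)_b)/T)$. Proposition~\ref{prop:phi}(i) and \eqref{eq:master} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Since $p_b\ge L_b/(2\Lambda)$, we have $\gamma_b\le1$. Lemma~\ref{lem:round} and $p\ge q^*/2$ give
\[
256\,\E_n[f(\theta^n)-f(\theta^{n+1})]\ge\lambda\|\nabla f(\theta^n)\|^2-\lambda^2\sum_b\frac{s_bL_b}{p_b}\ge\lambda\|\nabla f(\theta^n)\|^2-\frac{2\lambda^2V}T .
\]
Summing yields $\cE\le256\Delta/(N\lambda)+2\lambda V/T$. The stated value of $\lambda$ gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We translate the starting point to zero and use the following published result.

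\begin{lemma}[{\cite[Lemmas 6 and 7]{arjevani}}, with failure probability $1/2$]\label{lem:hard}
There are absolute constants $\Delta_0,\ell_1,\varsigma>0$ such that, for every integer $m\ge1$ and every $p\in(0,1]$, in all sufficiently large dimensions there is a random function $\hat F$ with an unbiased stochastic gradient having the following properties. Every realization is $\ell_1$-smooth and satisfies $\hat F(0)-\inf\hat F\le\Delta_0m$. The variance is at most $\varsigma^2(1-p)/p$. For every randomized algorithm, with probability at least $1/2$, its $t$-th query point has $\|\nabla\hat F\|\ge1/2$ for all $t\le(m-\log4)/(2p)$.
\end{lemma}

Given $L,D,\sigma,\tau>0$, rescale as in \cite{arjevani}:
\[
\tilde F(x)=\frac{4\ell_1\tau^2}L\,\hat F\Big(\frac{Lx}{2\ell_1\tau}\Big),\qquad m=\Big\lfloor\frac{LD}{4\ell_1\Delta_0\tau^2}\Big\rfloor,\qquad p=\min\Big\{1,\frac{4\varsigma^2\tau^2}{\sigma^2}\Big\}.
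\]
This problem is $L$-smooth, with gap at most $D$ and variance at most $\sigma^2$. Its gradients are those of $\hat F$ multiplied by $2\tau$. If $m\ge8$, then $(m-\log4)/(2p)\ge1+m/(4p)$. Hence there is an absolute constant $c_0\in(0,1]$ such that, whenever $\tau^2\le c_0LD$,
\begin{equation}\label{eq:hard}
\Prob\Big(\|\nabla\tilde F\|\ge\tau\text{ at the $t$-th query point for all }t\le1+c_0LD\sigma^2/\tau^4\Big)\ge\frac12 .
\end{equation}

\textbf{Part (a).} Let $q=q(u)$, $\phi_b=\sqrt{u_b/q_b}$, and $\tau_b^2=c_0\phi_b/(2\sqrt K)$. The condition on $K$ gives $\tau_b^2\le c_0L_bD_b$. Also $c_0u_b/\tau_b^4\ge4Kq_b$. Draw independent problems $\tilde F_b$ with parameters $(L_b,D_b,\sigma_b,\tau_b)$ and independent noise, and set $f(\theta)=\sum_b\tilde F_b(\theta_b)$. Both assumptions hold, with total gap at most $\sum_bD_b$.

Let $K_b$ count the queries whose active set contains $b$. Fix $b$ and regard all other components and their noise as internal randomness of the method. Its queries to module $b$, followed by $\hat\theta_b$, then form a randomized algorithm for $\tilde F_b$. By \eqref{eq:hard} and Markov's inequality,
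\[
\Prob\big(\|\nabla_bf(\hat\theta)\|\ge\tau_b\big)\ge\frac12-\Prob(K_b>4Kq_b)\ge\frac12-\frac{\E K_b}{4Kq_b}.
\]
The vector $(\E K_b/K)_b$ belongs to $\cP$, however the active sets are chosen. Proposition~\ref{prop:phi}(ii) therefore gives
\[
\E\|\nabla f(\hat\theta)\|^2\ge\frac{c_0}{2\sqrt K}\Big(\frac12\sum_b\phi_b-\frac14\sum_b\phi_b\frac{\E K_b}{Kq_b}\Big)\ge\frac{c_0\Phi(u)}{8\sqrt K}.
\]
This is an average over the random problem, so some realization attains the bound.

For the worst-case statement, choose $D_b$ as in Proposition~\ref{prop:phi}(iv). Then $\sum_bD_b=\Delta$, $\Phi(u)=\sqrt{\Delta V}$, and $\sigma_b^2/(L_bD_bq_b^*)=V/(\Delta L_b^2)$.

\textbf{Part (b).} The distribution of the schedule does not depend on the problem. Choose a module $b$ with $\E K_b\le K/B$. Let $f(\theta)=\tilde F(\theta_b)$, with $D=\Delta$ and $\tau^2=\frac{c_0}2\sigma\sqrt{BL\Delta/K}$. Then $\tau^2\le c_0L\Delta$ and $c_0L\Delta\sigma^2/\tau^4\ge4K/B$. Since $\Prob(K_b>4K/B)\le1/4$, inequality \eqref{eq:hard} gives $\E\|\nabla f(\hat\theta)\|^2\ge\tau^2/4$.

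\textbf{Part (c).} Let $j=\lceil B/(2k)\rceil\le N$, and run the method on $f\equiv0$ with exact gradients. Fewer than $B/2$ modules are active during the first $j-1$ rounds. Thus some module $b$ is inactive in all these rounds with probability at least $1/2$.

Now take $f(\theta)=\frac L2\|\theta_b-x\|^2$, with $x$ chosen so that $f(\theta^1)=\Delta$. The method receives the same answers as before until $b$ becomes active. With probability at least $1/2$, therefore, $\|\nabla f(\theta^n)\|^2=2L\Delta$ for all $n\le j$. Hence $\cE\ge L\Delta j/N\ge BL\Delta/(2kN)$. \qed

\subsection{Proof of Proposition~\ref{prop:adam}}

For $T=1$ and a scalar parameter, the inner step and the closing step combine to give
\[
\theta^{n+1}=\theta^n-\alpha\psi(g),\qquad\psi(g)=\frac g{\sqrt{(1-\beta_2)g^2+\varepsilon}} .
\]
The function $\psi$ is odd, strictly increasing, and strictly concave on $(0,\infty)$.

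Let $f$ be the Huber function, with $f'(x)=\max\{-1,\min\{x,1\}\}$. Take $g=f'(x)+2$ with probability $1/3$, and $g=f'(x)-1$ otherwise. This estimator is unbiased and satisfies $|g|\le3$. Its mean update direction $\Psi(x)=\E\psi(g)$ is continuous, nondecreasing, and strictly increasing on $[-1,1]$. Since
\[
\Psi(0)=\tfrac13\big(\psi(2)-2\psi(1)\big)<0<\tfrac13\psi(3)=\Psi(1),
\]
it has a zero $x_*\in(0,1)$. Start at $\theta^1=x_*$. Put $c_1=\frac{x_*}2|\Psi(x_*/2)|>0$ and $\alpha_0=c_1/\psi(3)^2$.

Suppose first that $\alpha\le\alpha_0$. Expanding $(\theta^{n+1}-x_*)^2$ and summing gives
\[
\frac1N\sum_{n=1}^N\E\big[(\theta^n-x_*)\Psi(\theta^n)\big]\le\frac{\alpha\psi(3)^2}2\le\frac{c_1}2 .
\]
The product inside the expectation is nonnegative, and it is at least $c_1$ when $\theta^n\le x_*/2$. In expectation, at least half of the iterates therefore exceed $x_*/2$. This gives $\cE\ge x_*^2/8$.

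Suppose next that $\alpha>\alpha_0$. Whenever $|\theta^n|\le1/2$, we have $|g|\ge1/2$, so the step has length at least $\alpha_0\psi(1/2)$. Of any two consecutive iterates, one thus has absolute value at least $c_2=\frac12\min\{1,\alpha_0\psi(1/2)\}$. Hence $\cE\ge c_2^2/3$ for $N\ge2$, while $\cE=x_*^2$ for $N=1$.

The claim follows with $c'=\min\{x_*^2/8,\,c_2^2/3\}$. \qed

\end{document}
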